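# Tight Last-Iterate Error Floors in Max-Min Multi-Objective Reinforcement Learning: The Price of a Fast Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms ERAM and ARAM of Byeon et al. solve max-min multi-objective reinforcement learning by playing a policy learner against a slower adversary that weights the objectives. We determine how accurate their last iterates can be. For ARAM, whose analysis was left open, we construct a 36-state problem on which the algorithm starts at an optimal policy, uses exact values, and yet loses $\Omega(H\min\{1,\sqrt\rho\})$ at every late iteration. Here $H$ is the effective horizon, and $\rho$ depends only on the ratio of the two temperatures and the ratio of the two update rates. Shrinking these parameters in proportion therefore does not help. We prove a matching upper bound that holds for any bounded adaptive reference. For ERAM with evaluation error $\delta$, the best attainable loss is $\tilde\Theta(\sqrt\delta)$ if the policy is at least as fast as the weights, and $\tilde\Theta(\delta)$ if the order is reversed.

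## 1 Introduction

Many sequential decision problems serve several parties at once, and a policy is acceptable only if it serves each of them well. Max-min multi-objective reinforcement learning (MORL) expresses this by maximizing the smallest of $K$ expected returns [2]. Guarantees for the last iterate matter here, because a sequence of policies can be fair on average while each of them neglects some objective.

Byeon et al. [1] treat the problem as a regularized game between a *Learner*, who runs natural policy gradient (NPG), and an *Adversary*, who runs mirror descent on the weights. Their algorithm ERAM pulls the weights toward the uniform distribution. They prove that its last iterate converges at large temperatures, up to a term linear in the evaluation error, when the policy is updated faster than the weights. Their best empirical results come from ARAM, which instead pulls the weights toward objectives correlated with the currently worst one. They leave its analysis open.

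In this paper, we ask how far these guarantees extend, both to ARAM and to the small temperatures needed for an accurate solution. Our contributions are the following.

- **A counterexample for ARAM.** If the policy is the faster player and the weight temperature is at least the policy temperature, ARAM can lose a constant fraction of the optimal value at every late iteration. This holds at arbitrarily small temperatures and step sizes. For a large temperature ratio, the fraction is arbitrarily close to one.
- **A matching upper bound.** We prove a last-iterate guarantee for ARAM and identify its worst-case long-run loss up to absolute constants, for every ratio of temperatures and update rates.
- **A quadratic separation for ERAM.** With a fast policy, no tuning turns evaluation error $\delta$ into a loss below $\tilde\Omega(\sqrt\delta)$. With fast weights, the loss is $\tilde O(\delta)$.

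## 2 Background

**Multi-objective Markov decision process.** An MOMDP $\langle S,A,P,\mu,\mathbf r,\gamma\rangle$ has finite state and action sets and rewards $\mathbf r(s,a)\in[0,1]^K$. Let $H=1/(1-\gamma)$. The occupancy measure $d^\pi(s,a)=\sum_n\gamma^n\Pr(s_n=s,a_n=a)$ has mass $H$, and $V_k^\pi=\langle d^\pi,r_k\rangle$. For a weight $w$ in the simplex, the soft action value $Q^\pi_{w,\tau}$ solves
$$Q(s,a)=\langle w,\mathbf r(s,a)\rangle+\gamma\,\mathbb E_{s',\,a'\sim\pi}\big[Q(s',a')-\tau\log\pi(a'|s')\big].$$

**Max-min loss.** Let $\mathrm{Gap}(\pi)=\max_{\pi'}\min_kV_k^{\pi'}-\min_kV_k^\pi\in[0,H]$. For a run $(\pi_t)$, let $\mathrm{Gap}_{\inf}$ and $\mathrm{Gap}_{\sup}$ be the lower and upper limits of $\mathrm{Gap}(\pi_t)$. Between them lies
$$\mathrm{Gap}_{\rm avg}=\limsup_T\frac1T\sum_{t<T}\mathrm{Gap}(\pi_t).$$
This averages the losses of individual iterates. No policies are averaged.

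**ERAM and ARAM.** Fix temperatures $\tau,\tau_w>0$ and update rates $p,q\in(0,1/2]$. Starting from uniform $\pi_0$ and $w_0$, the tabular algorithms iterate
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)^{1-p}\exp\big(p\,\hat Q_t(s,a)/\tau\big),\tag{1}$$
$$w_{t+1}(k)\propto w_t(k)^{1-q}\exp\big(q\,\ell_t(k)-q\,\hat V_t(k)/\tau_w\big).\tag{2}$$
The estimates $\hat Q_t$ and $\hat V_t$ are within $\delta$ of $Q^{\pi_t}_{w_t,\tau}$ and $\mathbf V^{\pi_t}$ in the sup norm. ERAM uses $\ell_t=0$. ARAM [1, Appendix D] uses the reference $\operatorname{softmax}(\ell_t)$ with
$$\ell_t(k)=\mathbb E_{(s,a)\sim d^{\pi_t}/H}\big[r_k(s,a)\,r_{k_t}(s,a)\big]\in[0,1],\qquad k_t\in\arg\min_kV_k^{\pi_t}.$$
Ties may be broken arbitrarily.

**Ratios of hyperparameters.** The step sizes $\eta,\lambda$ of [1] correspond to $p=\eta\tau H$ and $q=\lambda\tau_w/(1+\lambda\tau_w)$. Define
$$\vartheta=\frac p{p+q},\qquad \rho=\vartheta\,\frac{\tau_w}\tau\asymp\min\Big\{\frac{\tau_w}\tau,\frac{\eta H}\lambda\Big\},\qquad L=1+|\log(p/q)|.$$
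Both the theorems and the tabular experiments of [1] have $q\le p$ and $\tau_w\ge\tau$, and hence $\rho\ge1/2$.

## 3 The Proposed Constructions

### 3.1 Commitment MOMDPs

In a *commitment MOMDP*, the initial state is uniform on a set of start states. Playing $a\in\{\pm1\}$ at a start state $s$ pays a vector $R(s,a)$ and leads to an absorbing state that pays $R(s,a)$ under either action. The policy stays uniform at the absorbing states.

Write $\pi_t(a|s)\propto e^{au_t}$ at a start state, so that the mean action is $x_t=\tanh u_t$. With exact evaluation, (1) becomes
$$u_{t+1}=(1-p)u_t+\frac{pH}{2\tau}\big\langle w_t,R(s,1)-R(s,-1)\big\rangle.\tag{3}$$
With the moving average $\mathrm{MA}_t(f)=q\sum_{n<t}(1-q)^{t-1-n}f_n$, update (2) unrolls to
$$w_t(k)\propto\exp\mathrm{MA}_t\big(\ell(k)-\hat V(k)/\tau_w\big).\tag{4}$$

### 3.2 An objective that the Adversary overlooks

By (4), the Adversary judges an objective by roughly its last $1/q$ values. Consider one start state, a number $h\in(0,1)$, and
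$$R_1(a)=\tfrac12,\qquad R_2(a)=\tfrac12+\tfrac14(a+h/2).\tag{5}$$
Suppose $x_t$ swings between $\pm h$ within that window. Objective 2 then looks well served and receives almost no weight, although it falls short by order $Hh$ on every swing. The Learner, left with the constant objective 1, is nearly indifferent between its actions. If it is fast, a very small periodic disturbance sustains the swing. For ERAM, evaluation errors supply this disturbance.

### 3.3 An MOMDP on which ARAM disturbs itself

For ARAM, we make the adaptive reference supply the disturbance. Fix a small constant $\nu>0$ and put
$$\iota=\nu^{11},\qquad\sigma=\nu^5\iota/6,\qquad m_0=\lceil1/(\iota\sigma^2)\rceil.$$
Identify $\mathbb R^2$ with $\mathbb C$, keep the real inner product, and let $e_l=\mathrm i^l$ for $l=1,\dots,4$. With $\phi_1=\vartheta+\mathrm i(1-\vartheta)/\nu$ and $\phi_2=1+2\mathrm i(1-\vartheta)/\nu$, define the feedback law
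$$\Phi(U)=\vartheta\nu^2+\phi_1(1+\mathrm i/\nu)\tilde U+\nu^3\phi_2(1-|\tilde U|^2)\tilde U,\qquad\tilde U=U-\nu^2.$$
The amplitudes and couplings are
$$\Lambda=\min\{1/\nu,\ \sigma\sqrt{\iota\rho}\},\qquad h=\tanh\Lambda,\qquad\Gamma=\min\{\Lambda,\iota\},$$
$$g=\frac{\Lambda\tau}{H\vartheta\sigma},\qquad g_0=\frac{\Gamma\tau}{H\vartheta\sigma},\qquad g_1=\frac{\iota\Gamma\tau}H.$$

Let $J$ be a finite $\iota$-net of the disc $\{|z|\le3\}$ with $0\in J$. The objectives are the triples
$$k=(j,b,m)\in J\times\{\pm1\pm\mathrm i\}\times\{1,\dots,m_0+4\}.$$
There are twelve start states, three for each $l$, and hence 36 states in total.

| Start state | $R_{(j,b,m)}(s,a)-2\nu$ |
|---|---|
| clock $l$ | $g_0a\langle e_l,b\rangle+g_1\big(\Gamma\lvert j\rvert^2/4-a\langle e_l,j\rangle\big)$ |
| relay $l$ | $\nu\langle e_l,\ \nu^3\Phi(j)+\iota b\rangle$ |
| service $l$ | $ga\langle e_l,b\rangle+\frac14(1+a)\mathbf 1\{m=l\}+\frac1{16}(1-h/8)\mathbf 1\{m>4\}$ |

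The clock policy encodes a point $U_t$ of the plane, and the $j$-component of the worst objective rounds this point to $J$. The relay rewards cancel in every value but not in the correlations, so the reference tilts $b$ in the direction $\Phi(U_t)$. The weights on $b$ then move $U_t$, and $\Phi$ is chosen so that $U_t$ circles the origin. The service states follow this motion. They are four copies of Section 3.2, a quarter period apart, so one of them is always falling short.

## 4 Theoretical Analysis

**ARAM with exact policy evaluation.** We first note that the convergence theorem for ERAM has no literal analogue.

**Proposition 1.** *There is a one-state MOMDP with two actions and two objectives on which exact ARAM fails to converge for every choice of $\tau,\tau_w,p,q$.*

*Proof:* See Appendix A.1.

This alone could be harmless chattering near an optimum. Our main result shows that the loss can be large and permanent.

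**Theorem 2.** *For every $\zeta\in(0,1)$ there are $c>0$, $\rho_0$ and $K_0$, depending only on $\zeta$, with the following property. Suppose that*
$$q\le\tau_w/H,\qquad\tau_w\log\big(e+\tau_w/\tau+q/p\big)\le cH\min\{1,\sqrt\rho\}.\tag{6}$$
*Then there is an MOMDP with 36 states, two actions and $K_0$ objectives, depending on $p,q$ only through $p/q$, in which $\pi_0$ is max-min optimal and exact ARAM satisfies*
$$\mathrm{Gap}_{\inf}\ge cH\min\{1,\sqrt\rho\}.$$
*If $\rho\ge\rho_0$, then $\min_kV_k^{\pi_t}\le\zeta\max_\pi\min_kV_k^\pi$ for all large $t$.*

*Proof:* See Appendices A.2 and A.3.

For fixed ratios, (6) only asks that the temperatures and steps be small. The next result is an upper bound that covers both algorithms.

**Theorem 3.** *Let $\ell_t\in[0,\kappa]^K$ be any sequence, possibly chosen adaptively. Put*
$$B=\tau H\log|A|+\tau_w\log K,\qquad\varepsilon=\kappa\tau_w+2H\delta+\frac{8pH^3}\tau+\frac{8qH^2}{\tau_w}.$$
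*On every MOMDP, the iterates (1)–(2) satisfy, for an absolute constant $C$,*
$$\mathrm{Gap}_{\rm avg}\le B+4\varepsilon+2H\sqrt{\vartheta\varepsilon/\tau},\qquad\mathrm{Gap}_{\sup}\le B+CL\varepsilon+CH\sqrt{\vartheta L\varepsilon/\tau}.$$

*Proof:* See Appendix B.

**Corollary 4.** *Fix $\gamma$, $\tau_w/\tau$ and $p/q$. Consider MOMDPs with at most $|A|\ge2$ actions and at most $K$ objectives, where $K$ exceeds an absolute constant. For all sufficiently small temperatures and all $p\le\tau\tau_w/H^3$ and $q\le\tau_w^2/H^2$, the worst-case values of $\mathrm{Gap}_{\inf}$ and $\mathrm{Gap}_{\rm avg}$ for exact ARAM are*
$$\Theta\Big(H\sqrt{\min\{1,\ \tau_w/\tau,\ \eta H/\lambda\}}\Big),$$
*with absolute constants. The same holds for $\mathrm{Gap}_{\sup}$ up to a factor $\sqrt L$.*

*Proof.* Condition (6) holds at small temperatures, which gives the lower bound. In Theorem 3 we have $\kappa=1$ and $\varepsilon\le17\tau_w$, and $B+CL\varepsilon$ vanishes with the temperatures. ∎

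At a fixed horizon, ARAM is therefore accurate on all instances only if $\tau_w\ll\tau$ or $\lambda\gg\eta H$. The failure is caused by the adaptive reference. On the same instance and with the same ratios, Theorem 3 with $\kappa=\delta=0$ gives ERAM a loss of at most $B+o(1)$ as the steps shrink.

**ERAM with approximate policy evaluation.** Theorem 4.3 of [1] bounds the distance to the regularized equilibrium by a multiple of $\delta$. With a fast policy, no choice of temperatures turns this into a linear bound on the max-min loss.

**Theorem 5.** *Let $\delta\in(0,1]$ and $L_\delta=\log(9H/\delta)$, and assume $\delta L_\delta\le1$. The following hold for ERAM.*

*(a) For all $\tau,\tau_w$ and all $q\le p$, there are an MOMDP with at most three states, two actions and two objectives, and errors of size at most $\delta$, such that $\mathrm{Gap}_{\sup}=\Omega\big(H\sqrt{\delta/L_\delta}\big)$.*

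*(b) If $\tau=\tau_w=\sqrt\delta$ and $p=q$ is small enough, then always $\mathrm{Gap}_{\sup}\le\sqrt\delta\,(2H^{3/2}+H\log|A|+\log K)$.*

*(c) If $\tau=\tau_w=\delta$, $p=q\delta^2/H$ and $q$ is small enough, then always $\mathrm{Gap}_{\sup}=O\big(H\delta\,(L_\delta+\log(|A|K))\big)$. No tuning guarantees less than $H\delta$.*

*Proof:* See Appendix C.

Up to logarithms and powers of $H$, a target loss $\epsilon$ thus requires evaluation accuracy $\epsilon^2$ with a fast policy, but only $\epsilon$ with fast weights.

## 5 Related Works

**Max-min MORL.** Park et al. [2] gave the entropy-regularized convex formulation, and Zhou et al. [4] obtained average-iterate rates with an anchor-changing NPG. The closest work is [1], whose proofs adapt the NPG analysis of Cen et al. [3]. Its theorems concern ERAM at large temperatures and are not contradicted here. We know of no earlier upper or lower bound for ARAM.

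**Regularized learning in games.** Without regularized payoffs, no-regret dynamics can cycle in zero-sum games [8]. Pulling the players toward a fixed reference restores convergence, and resetting the reference to a player's own iterate removes the bias [9, 10, 11]. ARAM's reference depends on the opponent's play. Theorem 2 shows that such a reference can sustain large oscillations even though it changes the payoffs by at most $\tau_w$.

**Primal-dual methods and time scales.** Ding et al. [5] and Müller et al. [6] prove last-iterate bounds for constrained MDPs using an occupancy-weighted KL potential. Lemma B.1 and Theorem 5(b) follow that approach. Lu et al. [7] recently improved the rates and also treat approximation error. These are upper bounds for fixed regularizers, whereas we compare the two orders of speed through matching bounds. Daskalakis et al. [12] already obtain a guarantee for the slower player, on average over iterates. Theorem 3 quantifies this protection by the factor $\vartheta$, for the last iterate and under persistent perturbations.

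**Borrowed techniques.** Lemma B.2 uses the suffix-averaging argument of Shamir and Zhang [13]. Its running-average comparator was suggested by the Lyapunov function for smooth fictitious play [14]. The law $\Phi$ is designed to produce the classical Stuart–Landau oscillator.

## 6 Conclusion

We have determined the worst-case error floor of ARAM and the optimal dependence of ERAM's loss on evaluation error. Both have the same cause: a fast Learner can neglect an objective for a time too short for the Adversary to react. Updating the weights sufficiently faster than the policy avoids both problems without changing the update formulas.

## Appendix A. Proofs of Proposition 1 and Theorem 2

### A.1 Proof of Proposition 1

Take actions $\{1,2\}$ and $r_k(a)=\mathbf 1\{a=k\}$. Suppose $(\pi_t,w_t)\to(\pi,w)$. The log-odds are bounded, so the limit is interior. By (2), the difference $\ell_t(1)-\ell_t(2)=\pm\pi_t(k_t)$ converges. Hence $k_t$ is eventually constant, say $k_t=1$, and $\pi(1)\le\pi(2)$.

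The limit of (2) gives $\log(w(1)/w(2))=\pi(1)+H(\pi(2)-\pi(1))/\tau_w>0$. The limit of (1) then gives $\tau\log(\pi(1)/\pi(2))=w(1)-w(2)>0$, a contradiction. ∎

### A.2 A robust oscillator

In the rest of this appendix, $\nu$ is sufficiently small, and $O(\cdot)$ hides absolute constants independent of $\nu$. Put $p_+=p+q$, $\omega=q/\nu$, and let $n$ be the least integer with $n\omega\ge\pi$. Then $p_+\phi_1=p+\mathrm i\omega$ and $p_+\phi_2=p_++2\mathrm i\omega$. On $\{|U|\le3\}$, both $|\Phi|$ and the Lipschitz constant of $\Phi$ are $O(\nu^{-2})\le\nu^{-3}$.

**Lemma A.1.** *Let $q\le\nu^9$, $U_0=N_0=0$, and*
$$U_{t+1}=(1-p)U_t+p_+(N_t+E_t),\qquad N_{t+1}=(1-q)N_t+q\big(\Phi(U_t)+E_t'\big),\tag{7}$$
*where $|E_t|,|E'_t|\le\nu^7$ for $t<T$. Then, at all indices up to $T$:*

1. *$|U_t|\le2$;*
2. *$|U_t|=O(\nu^2)$ if $t\le1/q$;*
3. *$|U_{t+n}+U_t|=O(\nu^2)$;*
4. *if $T=\infty$, then $|U_t|\ge0.9$ for all large $t$.*

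*Proof.* Define
$$W_t=\frac{N_t-\vartheta\nu^2-\phi_1\tilde U_t}{\phi_2},\qquad P_t=\tilde U_t+W_t,\qquad I_t=\nu^3(1-|\tilde U_t|^2)\tilde U_t.$$
Substitution into (7) gives the identities
$$W_{t+1}=(1-p_+-\mathrm i\omega)W_t+qI_t+\frac{qE_t'-p_+\phi_1E_t}{\phi_2},$$
$$P_{t+1}=(1+\mathrm i\omega)P_t+qI_t+\frac{qE'_t+(q+\mathrm i\omega)E_t}{\phi_2}.$$
Since $|\phi_2|\ge\max\{1,|\phi_1|\}$, the two fractions are $O(p_+\nu^7)$ and $O(q\nu^6)$. Since $\omega^2\le q\nu^7$, we have $|1-p_+-\mathrm i\omega|\le1-p_+/2$ and $1+\mathrm i\omega=e^{\mathrm i\omega}+O(q\nu^7)$. Initially $W_0=\mathrm i\omega\nu^2/(p_++2\mathrm i\omega)$, so $|W_0|\le\nu^2/2$ and $\nu^2/2\le|P_0|\le3\nu^2/2$.

We show by induction that
$$|P_t|\le3/2,\qquad|W_t|\le\nu^2(1-p_+/2)^t+14\nu^3.$$
These bounds give $|I_t|\le6\nu^3$. Hence $|W_{t+1}|\le(1-p_+/2)|W_t|+7p_+\nu^3$, which propagates the second bound. They also give $I_t=\nu^3(1-|P_t|^2)P_t+O(\nu^3|W_t|)$, and therefore
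$$|P_{t+1}|=|P_t|+q\nu^3\Big[|P_t|(1-|P_t|^2)+O(\nu^3)+O\big(\nu^2(1-p_+/2)^t\big)\Big].\tag{8}$$
The bracket is bounded, and it is negative when $|P_t|\ge1.1$. This propagates the first bound.

It follows that $U_t=P_t+O(\nu^2)$ and $P_{t+1}=e^{\mathrm i\omega}P_t+O(q\nu^3)$. These imply claims 1 and 2. They also imply claim 3, because $nq=O(\nu)$ and $e^{\mathrm in\omega}=-1+O(\nu^8)$.

For claim 4, the geometric term in (8) moves $|P_t|$ by $O(\nu^5)$ in total. The rest of the bracket is at least $\nu^2/8$ when $|P_t|\in[\nu^2/4,0.95]$. Thus $|P_t|$ never falls below $\nu^2/4$. Once the geometric term has decayed, $|P_t|$ climbs to $0.95$ and stays above $0.95-O(q\nu^3)$. ∎

### A.3 Proof of Theorem 2

We use the MOMDP of Section 3.3 with $\nu\le\zeta/165$. Its number of objectives depends only on $\nu$.

**Parameters.** Let $Z=Hh/\tau_w$. We have $h\ge c_\nu\min\{1,\sqrt\rho\}$ for some $c_\nu>0$, so
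$$\frac H{\tau h}=\frac{Z\tau_w}{\tau h^2}\le c_\nu^{-2}Z\max\{\tau_w/\tau,\ 1+q/p\}.$$
A small enough $c$ in (6) makes $Z$ exceed any prescribed multiple of $\log(e+\tau_w/\tau+q/p)$. We may therefore assume
$$Z\ge\nu^{-9},\qquad(H/\tau)e^{-Z/2000}\le\nu h.\tag{9}$$
By (6), $q\le1/Z\le\nu^9$. From $\Lambda^2\le\iota\sigma^2\rho$ and $\Lambda\ge h$ we get
$$Hg\Lambda/\tau_w\le\iota\sigma,\qquad g_1\le g_0\le g\le\iota\sigma.\tag{10}$$
In particular, all rewards lie in $[0,1]$.

**Values.** Let $x_l'$ and $x_l$ be the mean actions at clock $l$ and service $l$. Put $x_m=-h/8$ for $m>4$, and $\hat U=\frac1{2\Gamma}\sum_lx'_le_l$. Since $\sum_le_l=0$,
$$V_{(j,b,m)}=2\nu H+\frac H{12}\Big[g_1\Gamma\big(|j|^2-2\langle\hat U,j\rangle\big)+\Big\langle b,\sum_l(g_0x_l'+gx_l)e_l\Big\rangle+\frac{1+x_m}4\Big].\tag{11}$$
The minima of the first two terms over $j$ and $b$ are nonpositive. Every policy thus satisfies
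$$\min_kV_k\le2\nu H+\frac H{48}\big(1+\min_mx_m\big).\tag{12}$$
Hence the optimal value is $2\nu H+\frac H{48}(1-h/8)$, and the uniform policy attains it. By (11), the worst objective $k_t=(j_t,b_t,m_t)$ has $j_t$ a nearest point of $J$ to $\hat U_t$.

**Reduced dynamics.** Each reward is a sum of a function of $j$, a linear function of $b$, and a function of $m$. The same then holds for $V_k$ and $\ell_t(k)$, so $w_t$ is a product measure by (4).

Write the $b$-part of $\ell_t$ as $\langle b,\xi_t\rangle$. The identity $\sum_l\langle e_l,z\rangle e_l=2z$ evaluates the contribution of the relay states, and the other states contribute $O(g)$. Thus
$$\xi_t=\sigma\big(\Phi(j_t)+\iota\nu^{-3}b_t\big)+O(g).\tag{13}$$
The $b$-marginal of $w_t$ is proportional to $e^{\langle b,y_t\rangle}$, where
$$y_t=\mathrm{MA}_t(\xi)-\frac H{12\tau_w}\sum_l\mathrm{MA}_t(g_0x'_l+gx_l)\,e_l.\tag{14}$$
Its mean is $\tanh y_t$, taken coordinatewise.

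Define $N_t=\mathrm{MA}_t(\xi)/\sigma$, $U_0=0$ and $U_{t+1}=(1-p)U_t+p_+\tanh(y_t)/\sigma$. Then (7) holds with
$$E_t=\tanh(y_t)/\sigma-N_t,\qquad E'_t=\xi_t/\sigma-\Phi(U_t).$$
By (3),
$$x'_{l,t}=\tanh\big(\Gamma\langle e_l,U_t\rangle+O(\iota\Gamma)\big),\qquad x_{l,t}=\tanh\big(\Lambda\langle e_l,U_t\rangle+v_{l,t}\big),\tag{15}$$
where $v_{l,0}=0$ and $v_{l,t+1}=(1-p)v_{l,t}+\frac{pH}{4\tau}w_t(m=l)\ge0$.

We now assume $|E_t|,|E'_t|\le\nu^7$ for $t<T$ and prove the same at $T$. Lemma A.1 applies up to time $T$.

**Bound on $E_T'$.** Since $|U_t|\le2$, (15) gives $|x'_{l,t}|\le3\Lambda$ and $\hat U_t=U_t+O(\iota)$ for $t\le T$. So $j_T=U_T+O(\iota)$. By (10) and (13), $|E'_T|=O(\iota\nu^{-3})\le\nu^7$.

**The service objectives receive little weight.** Fix $l$ and let $f_t=\tanh(\Lambda\langle e_l,U_t\rangle)$, so that $|f_t|\le2h$. As $\Lambda\le2h/\nu$, Lemma A.1 gives $|f_t|=O(\nu h)$ for $t\le1/q$, and $|f_{t+n}+f_t|=O(\nu h)$.

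For $1/q<t\le T$, pair the terms of $\mathrm{MA}_t(f)$ and $\mathrm{MA}_{t-n}(f)$ that have equal coefficients. This leaves $n$ terms, each at most $2qh$, so the sum of the two averages is $O(\nu h)$. Their difference is at most $4hqn=O(\nu h)$, and $\mathrm{MA}_t(1)\ge1/2$. Combining both ranges of $t$ with $x_{l,t}\ge f_t$, we obtain
$$\mathrm{MA}_t(x_l)\ge-\tfrac h{16}\mathrm{MA}_t(1)\qquad(t\le T).$$

Now compare $m=l$ with the $m_0$ indices $m>4$ in (4). Using (11), $\ell_t\in[0,1]^K$ and $\mathrm{MA}_t(1)\ge\frac12\min\{qt,1\}$,
$$w_t(m=l)\le\frac{e^{-(Z/768-1)\mathrm{MA}_t(1)}}{m_0}\le\frac{e^{-Zqt/2000}}{m_0}+e^{-Z/2000}.\tag{16}$$

**Bound on $E_T$.** We claim that $|\mathrm{MA}_T(x_l)|=O(\Lambda)$. This is trivial if $\Lambda>1$. So let $\Lambda\le1$, in which case $\rho/m_0\le\Lambda^2$ and $h\ge\Lambda/2$.

By (9), the last term of (16) contributes at most $\nu h$ to each $v_{l,t}$. The preceding term has total mass $O(1/(m_0Zq))$, because $Zq\le1$. It reaches $\mathrm{MA}_T(v_l)$ through the factor $H/(4\tau)$ and two moving averages, whose combined coefficients satisfy
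$$pq\sum_{i=0}^r(1-p)^i(1-q)^{r-i}\le\min\{p,q\}\le2q\vartheta.$$
Its contribution is therefore $O\big(H\vartheta/(\tau m_0Z)\big)=O\big(\rho/(m_0h)\big)=O(\Lambda)$. Since $|x_{l,t}|\le2\Lambda+v_{l,t}$, the claim follows.

By (10) and (14), $y_T=\sigma N_T+O(\iota\sigma)$. Also $|N_T|\le2\nu^{-3}$ and $|\tanh y-y|\le|y|^3$. Hence $|E_T|=O(\iota+\sigma^2\nu^{-9})\le\nu^7$, which completes the induction.

**The loss.** Lemma A.1 and (16) now hold at all times, so $\limsup_tv_{l,t}\le\nu\Lambda$. For every large $t$ we have $|U_t|\ge0.9$, and so some $l$ has $\langle e_l,U_t\rangle\le-0.6$. For this $l$,
$$x_{l,t}\le-\tanh(\Lambda/2)\le-h/2.$$
By (12), $\mathrm{Gap}(\pi_t)\ge Hh/128$, which proves the first assertion for $c\le c_\nu/128$.

If $\rho\ge\rho_0:=1/(\iota\sigma^2\nu^2)$, then $\Lambda=1/\nu$, and (12) gives $\min_kV_k^{\pi_t}\le3\nu H$. The optimal value is at least $H/55$, which proves the second assertion. ∎

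## Appendix B. Proof of Theorem 3

We may assume $\tau\log|A|\le1$, $\kappa\tau_w\le H$ and $\delta\le H$, since otherwise the bounds exceed $H$. For an occupancy measure $d$ with induced policy $\pi^d$, let
$$F(d,w)=\sum_kw(k)\langle d,r_k\rangle-\tau\langle d,\log\pi^d\rangle+\tau_w\langle w,\log w\rangle.$$
Conditional entropy is concave in the joint measure. So $F$ is continuous and concave–convex, and it has a saddle point $(d^*,w^*)$ with value $F^*$. Put $d_t=d^{\pi_t}$, $F_t=F(d_t,w_t)$, $D(d)=F^*-\min_wF(d,w)\ge0$, and
$$X_t(d)=\tau\sum_sd(s)\,\mathrm{KL}\big(\pi^d(\cdot|s)\,\|\,\pi_t(\cdot|s)\big),\qquad Y_t(w)=\tau_w\mathrm{KL}(w\|w_t).$$
Both functions are bounded, convex and nonnegative, and $X_t(d_t)=Y_t(w_t)=0$.

### B.1 Recursive bounds for the two players

**Lemma B.1.** *For all $d$ and $w$,*
$$X_{t+1}(d)\le(1-p)X_t(d)+p\,[F_t-F(d,w_t)+\varepsilon],\tag{17}$$
$$Y_{t+1}(w)\le(1-q)Y_t(w)+q\,[F(d_t,w)-F_t+\varepsilon].\tag{18}$$
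*More precisely, $\varepsilon$ may be replaced by $\delta\sum_sd(s)\|\pi^d(\cdot|s)-\pi_t(\cdot|s)\|_1+8pH^3/\tau$ in (17), and by $\kappa\tau_w+\delta\|w-w_t\|_1+8qH^2/\tau_w$ in (18).*

*Proof.* Let $u,z$ be distributions and $z'\propto ze^f$. Hoeffding's lemma gives
$$\mathrm{KL}(u\|z')\le\mathrm{KL}(u\|z)-\langle u-z,f\rangle+\operatorname{span}(f)^2/8.$$
Apply this at each state with $f=\frac p\tau(\hat Q_t-\tau\log\pi_t)$. The span of $\hat Q_t(s,\cdot)$ is at most $4H$. By (1) and induction, so is that of $\tau\log\pi_t(\cdot|s)$. Multiply by $\tau d(s)$ and sum over $s$. Then (17) follows from the soft performance difference identity
$$\sum_sd(s)\big\langle\pi^d-\pi_t,\ Q^{\pi_t}_{w_t,\tau}-\tau\log\pi_t\big\rangle(s)=F(d,w_t)-F_t+X_t(d),$$
which is obtained by telescoping the Bellman equation of $\pi_t$ along $\pi^d$.

For (18), take $f=\frac q{\tau_w}(\tau_w\ell_t-\hat V_t-\tau_w\log w_t)$. Its span is at most $8qH/\tau_w$ by the same reasoning. Then use
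$$\langle w_t-w,\ \mathbf V^{\pi_t}+\tau_w\log w_t\rangle=F_t-F(d_t,w)+Y_t(w).\qquad∎$$

### B.2 The slower player stays near its running average

**Lemma B.2.** *Suppose $p\le q$. Let $\bar d_0=d_0$, $\bar d_{t+1}=(1-q)\bar d_t+qd_t$, and*
$$G_t=\frac qpX_t(\bar d_t)+\sup_w\big[F^*-F(\bar d_t,w)+Y_t(w)\big].$$
*Then $\limsup_T\frac1T\sum_{t<T}G_t\le4\varepsilon$ and $\limsup_tG_t=O(L\varepsilon)$.*

*Proof.* Let $M_0$ be the supremum above at $t=0$, and let $M_{t+1}=(1-q)M_t+q(F^*-F_t+\varepsilon)$. By (18), concavity and induction, $M_t$ bounds the supremum at time $t$. In particular $M_t\ge D(\bar d_t)\ge0$.

Put $Z_t=\frac qpX_t$. Multiplying (17) by $q/p$ and adding the recursion for $M_t$ gives
$$Z_{t+1}(d)+M_{t+1}\le(1-p)Z_t(d)+(1-q)M_t+qD(d)+2q\varepsilon.\tag{19}$$
We apply this to three comparators.

*The moving comparator.* Let $z_t=Z_t(\bar d_t)$ and $\psi_t=z_t+(1-q)M_t$, so that $G_t\le z_t+M_t\le2\psi_t$. Convexity and $Z_t(d_t)=0$ give $Z_t(\bar d_{t+1})\le(1-q)z_t$. Taking $d=\bar d_{t+1}$ in (19) and using $D(\bar d_{t+1})\le M_{t+1}$ yields
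$$\psi_{t+1}\le\psi_t-qz_t+2q\varepsilon.\tag{20}$$

*The saddle point.* Let $\Psi_t=Z_t(d^*)+M_t+\psi_t$. Adding (20) to (19) with $d=d^*$ gives
$$\Psi_{t+1}\le\Psi_t-pZ_t(d^*)-q(z_t+M_t)+4q\varepsilon\le(1-p/2)\Psi_t+4q\varepsilon.\tag{21}$$
Summing the first inequality proves the bound on averages. The second gives $\limsup_t\Psi_t\le8q\varepsilon/p$.

For a final time $T$, write $S_n=\frac1n\sum_{t=T-n}^{T-1}\psi_t$, and let $N=\lceil1/p\rceil$. Summing the first inequality of (21) over the last $N$ steps shows that $\limsup_TS_N\le12\varepsilon$.

*A frozen comparator.* Let $t_0=T-n$. Sum (19) with $d=\bar d_{t_0}$, and also (20), over $t_0\le t<T$:
$$q\sum_t M_t\le z_{t_0}+M_{t_0}+nq(M_{t_0}+2\varepsilon),\qquad q\sum_t z_t\le\psi_{t_0}+2nq\varepsilon.$$
Hence $nS_n\le(n+2/q)\psi_{t_0}+4n\varepsilon$, and so $\psi_{t_0}\ge(1-\frac2{qn})S_n-4\varepsilon$. Since $(n-1)S_{n-1}=nS_n-\psi_{t_0}$,
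$$S_{n-1}\le\Big(1+\frac2{qn(n-1)}\Big)S_n+\frac{4\varepsilon}{n-1}.$$
Iterate from $n=N$ down to $n_1+1$, where $n_1=\lceil1/q\rceil$. The product of the factors is at most $e^2$, and the harmonic sum is at most $L$. Thus $S_{n_1}\le e^2(S_N+4L\varepsilon)$. Finally, (20) gives $\psi_T\le S_{n_1}+3\varepsilon$. ∎

### B.3 From divergences to the max-min loss

We have
$$-\tau_w\log K\le\min_wF(d,w)-\min_k\langle d,r_k\rangle\le\tau H\log|A|,$$
so $\mathrm{Gap}(\pi^d)\le B+D(d)$.

Let $\mathcal K_n$ be the KL divergence between the laws of $(s_0,a_0,\dots,s_n,a_n)$ under $\pi^d$ and $\pi_t$. The chain rule gives $\sum_n\gamma^n\mathcal K_n=HX_t(d)/\tau$. By Pinsker's inequality, the values of the two policies differ by at most $\sum_n\gamma^n\sqrt{\mathcal K_n/2}$ in each objective. Cauchy–Schwarz then gives
$$\mathrm{Gap}(\pi_t)\le B+D(d)+H\sqrt{X_t(d)/(2\tau)}\qquad\text{for every }d.\tag{22}$$

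If $p\le q$, take $d=\bar d_t$. Then $D(d)\le G_t$ and $X_t(d)\le(p/q)G_t\le2\vartheta G_t$.

If $q<p$, exchange the players and replace $F$ by $-F$. This swaps (17) with (18) and preserves every property used in Lemma B.2. Writing $\bar w_t$ for the running average of the weights at rate $p$, the resulting quantity satisfies
$$G_t\ge F(d^*,\bar w_t)-F^*+X_t(d^*)\ge X_t(d^*).$$
Take $d=d^*$ in (22), and note that $2\vartheta\ge1$.

In both cases $\mathrm{Gap}(\pi_t)\le B+G_t+H\sqrt{\vartheta G_t/\tau}$. Lemma B.2 and Jensen's inequality finish the proof. ∎

## Appendix C. Proof of Theorem 5

### C.1 Part (a)

Let $W$ be the largest value of $\mathrm{Gap}_{\sup}$ over the following three instances. The first two use exact evaluation.

**The policy temperature must be small.** Take one state, and give both objectives the reward $\min\{\tau,1\}\mathbf 1\{a=1\}$. The log-odds of $\pi_t$ never exceed 1, so $W\ge H\min\{\tau,1\}/4$.

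**The weight temperature must be small.** We show that $W\ge\min\{\tau_w,H\}/50$. If $\tau>\min\{\tau_w,H\}$, this follows from the first instance. Otherwise take one start state with
$$R_1=\tfrac12+ga,\qquad R_2=\tfrac12-2ga,\qquad g=\min\{\tau_w,H\}/(4H).$$
Then $\mathrm{Gap}(\pi_t)\ge Hg|x_t|$. Suppose $\limsup_t|x_t|<0.09$. By (4), eventually $w_t(2)\ge0.48$. By (3), $\limsup_tu_t\le-0.44Hg/\tau\le-0.11$, a contradiction. Hence $W\ge0.09Hg$, which proves the claim.

**Small temperatures amplify errors.** Let $n=\lfloor1/(2q)\rfloor$, so that $1/4\le nq\le1/2$. Because $p\ge q$, we have $(1-p)^n\le e^{-1/4}$, and so
$$\Lambda:=\frac\delta\tau\cdot\frac{1-(1-p)^n}{1+(1-p)^n}\ge\frac\delta{9\tau}.$$
Use instance (5) with $h=\tanh\Lambda$, and add the error $a\delta(-1)^{\lfloor t/n\rfloor}$ to the action values at the start state.

The logit is then $u_t=f_t+v_t+o(1)$. Here $f_t$ is the periodic response to the error, which satisfies $f_{t+n}=-f_t$ and has extremes $\pm\Lambda$. The term $v_t\ge0$ satisfies $v_{t+1}=(1-p)v_t+\frac{pH}{4\tau}w_t(2)$.

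We have $x_t\ge\tanh f_t-o(1)$. Since $\tanh f_{t+n}=-\tanh f_t$ and $(1-q)^n\ge1/2$,
$$\liminf_t\mathrm{MA}_t(x)\ge-h\,\frac{1-(1-q)^n}{1+(1-q)^n}\ge-\frac h3.$$
By (4), $\limsup_tw_t(2)\le e^{-Hh/(24\tau_w)}$.

Suppose $Hh\ge24\tau_wL_\delta$. Then $\limsup_tv_t\le\delta/(36\tau)\le\Lambda/4$. Hence $\liminf_tx_t\le-\tanh(3\Lambda/4)\le-3h/4$, and $W\ge Hh/16$. In every case, therefore,
$$Hh\le\max\{16W,\ 24\tau_wL_\delta\}.$$

**Combining the instances.** If $W\ge H/50$, we are done. Otherwise $\tau\le4W/H$ and $\tau_w\le50W$, so
$$\frac H2\min\Big\{1,\frac{\delta H}{36W}\Big\}\le Hh\le1200\,WL_\delta.$$
As $\delta L_\delta\le1$, either value of the minimum gives $W=\Omega(H\sqrt{\delta/L_\delta})$. ∎

### C.2 Parts (b) and (c)

For (b), we may again assume $\tau\log|A|\le1$. Add the precise forms of (17) and (18) at $(d^*,w^*)$, and use $F(d_t,w^*)\le F(d^*,w_t)$. By the Pinsker, Cauchy–Schwarz and Young inequalities, the two terms containing $\delta$ sum to at most
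$$\tfrac12\big(X_t(d^*)+Y_t(w^*)\big)+(H+1)\delta^2/\tau.$$
Thus $X_t(d^*)+Y_t(w^*)$ contracts by the factor $1-p/2$, up to an additive term $p(H+1)\delta^2/\tau+16p^2H^3/\tau$. For small $p$ this gives $\limsup_tX_t(d^*)\le5H\delta^2/\tau$, and (22) proves the claim.

For (c), take $q$ so small that $\varepsilon\le3H\delta$, and apply Theorem 3 with $\vartheta\le\delta^2/H$ and $L\le2L_\delta$. For the lower bound, take one state with all rewards equal to $2\delta\mathbf 1\{a=1\}$. Errors of size $\delta$ can equalize the two action values. The policy then stays uniform and loses $H\delta$. ∎

## Appendix D. Limitations

These are worst-case results for the tabular updates, and they do not conflict with the good performance of the PPO implementations reported in [1]. The hard instances depend on the temperatures. The constant $K_0$ is very large, and we have not optimized it. The errors in Theorem 5 are bounded but otherwise arbitrary, so unbiased noise may be less harmful. We do not know whether the factor $\sqrt L$ for $\mathrm{Gap}_{\sup}$ is necessary, and parts (a) and (b) of Theorem 5 match in $\delta$ but not in $H$.
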